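\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Fb}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}

\title{A short proof of consistency and asymptotic normality for pseudo-variance quasi-maximum likelihood estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Armillotta and Gorgi (2024) showed that a Gaussian quasi-likelihood yields a strongly consistent and asymptotically normal estimator of the conditional mean parameters of a time series, even when the variance fitted along with them is misspecified. We give a short proof of their theorem. The score, the Hessian and all bounds on the effect of initial values come from the differentials of the Gaussian log-density and of its two partial derivatives. The score is shown to have mean zero by the first-order condition of the estimator, so no expectation is differentiated. The only limit theorems required are the pointwise ergodic theorem and a central limit theorem for the score. Two of the original assumptions are weakened, and the argument also covers the restricted estimator.
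\end{abstract}

\noindent\emph{Keywords:} Initial values, misspecified variance, observation-driven models, quasi-maximum likelihood.\\
\noindent\emph{JEL codes:} C13, C22.

\section{Introduction}

Models for counts, durations and bounded observations often describe the conditional mean more credibly than the rest of the conditional distribution. Quasi-likelihood methods estimate the mean without relying on the rest \citep{gmt}. Their precision depends on how the observations are weighted. \citet{af} estimate the weights in a preliminary step and then apply weighted least squares. \citet{ag}, henceforth AG, fit the mean and the weights jointly, by maximizing a Gaussian criterion with a possibly misspecified \emph{pseudo-variance}. Their main result, Theorem~1, states that this Pseudo-Variance Quasi-Maximum Likelihood Estimator (PVQMLE) of the mean parameters is strongly consistent and asymptotically normal.

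The proof in AG is the only one of this result that we know. The general theories of \citet{sm} and \citet{bw} assume independent innovations and a correct variance. \citet{norlyk} allows a serially correlated score, but studies a criterion built from unconditional moments and relies on mixing. All these works follow the classical plan of \citet{wald} and \citet{cramer}, which is to locate the maximizer and then linearize the score. Under the assumptions of AG, most of the labor lies in preparing these two steps.

In this paper we keep the classical plan and remove most of the preparation. There are three changes.

First, AG control the initial values through two separate lemmas, one for the likelihood and one for the score, each of which is split into terms that are bounded in turn. We treat a change of initial values as one more direction of differentiation. The identities \eqref{key} below, integrated along a segment, replace both computations. Taken in the direction of the parameter, the same identities give the score and the Hessian.

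Second, a misspecified variance means that the score need not be a martingale difference, so its mean has to be found by another argument. AG build an envelope for the score from an interpolation inequality and then differentiate under the expectation.\footnote{The inequality, $\sup|f'|^2\le 4\sup|f|\sup|f''|$, holds on a half-line. On a bounded interval it needs an extra term, as affine functions show. The step can be repaired, but we do not need it.} We omit this step entirely, because the linearized first-order condition already forces the mean to vanish.

Third, we quote no general theorem on extremum estimators and no ergodic theorem for random functions. What is needed is derived in a few lines from the pointwise ergodic theorem.

The general tools are not new. Lemma~\ref{lem:ergodic} is the uniform law of \citet{rao}, with the usual finite-net proof. We follow \citet{sm} and AG in applying it to the Hessian, and mean value bounds for initialized filters also appear in \citet{sm}. The orthogonality argument behind identification and the block diagonal Hessian is used by AG and is familiar from \citet{gmt}. Our contribution is the shorter route from the assumptions of AG to their conclusions.

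Section~\ref{sec:spec} defines the estimators and records the identities. Section~\ref{sec:theory} lists the assumptions, compares them with those of AG and states the results. Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{app}.

\section{Specification and estimation}\label{sec:spec}

\subsection{PVQML estimators}

Let $\{Y_t\}_{t\in\mathbb Z}$ be a real-valued process and $\Fb_t=\sigma(Y_s:s\le t)$. The mean and the pseudo-variance are known measurable functions of the past,
\[
\lambda_t(\psi)=\lambda(Y_{t-1},Y_{t-2},\dots;\psi),\qquad
v_t(\gamma)=v(Y_{t-1},Y_{t-2},\dots;\gamma),
\]
with $\theta=(\psi',\gamma')'\in\Theta=\Psi\times\Gamma\subset\R^p\times\R^k$. AG write $\nu_t^*$ for $v_t$. The model asserts only that
\begin{equation}\label{mean}
\E(Y_t\mid\Fb_{t-1})=\lambda_t(\psi_0)\quad\text{for some }\psi_0\in\Psi .
\end{equation}
Put
\[
l_t(\theta)=-\frac12\log v_t(\gamma)-\frac{[Y_t-\lambda_t(\psi)]^2}{2v_t(\gamma)},\qquad
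s_t=\frac{\partial l_t}{\partial\theta},\qquad
h_t=-\frac{\partial^2 l_t}{\partial\theta\,\partial\theta'} .
\]
Let $L_T$, $S_T$ and $H_T$ be the averages of $l_t$, $s_t$ and $h_t$ over $t=1,\dots,T$, and let $L(\theta)=\E\,l_t(\theta)$. A tilde indicates that the unobserved $Y_0,Y_{-1},\dots$ have been replaced by given initial values.

The unrestricted PVQMLE $\hat\theta=(\hat\psi',\hat\gamma')'$ is any measurable maximizer of $\tilde L_T$ on $\Theta$. Given a selection matrix $S$ and a function $g$, the restricted PVQMLE $\hat\theta_R=(\hat\psi_R',\hat\gamma_R')'$ is any measurable maximizer of $\tilde L_T$ on
\[
\Theta_R=\{\theta\in\Theta:S\gamma=g(\psi)\}.
\]

\subsection{Derivatives of the quasi-likelihood}

Fix $y$ and consider the following functions of $(\lambda,v)\in\R\times(0,\infty)$:
\[
l=-\frac12\log v-\frac{(y-\lambda)^2}{2v},\qquad
q=\frac{y-\lambda}{v},\qquad
w=\frac12\Big(q^2-\frac1v\Big).
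\]
Their differentials are
\begin{equation}\label{key}
\dd l=q\,\dd\lambda+w\,\dd v,\qquad
\dd q=-\frac{\dd\lambda+q\,\dd v}{v},\qquad
\dd w=q\,\dd q+\frac{\dd v}{2v^2}.
\end{equation}
Write $q_t,w_t$ for their values at $(y,\lambda,v)=(Y_t,\lambda_t,v_t)$. One dot denotes the gradient in $\theta$ and two dots the Hessian. Whenever these derivatives exist, \eqref{key} gives
\begin{align}
s_t&=q_t\dot\lambda_t+w_t\dot v_t,\label{score}\\
h_t&=\frac{(\dot\lambda_t+q_t\dot v_t)(\dot\lambda_t+q_t\dot v_t)'}{v_t}
-\frac{\dot v_t\dot v_t'}{2v_t^2}-q_t\ddot\lambda_t-w_t\ddot v_t .\label{hess}
\end{align}

\section{Asymptotic theory}\label{sec:theory}

Norms are Euclidean, and unmarked suprema are over $\Theta$. Define $M_t=|Y_t|+\sup|\lambda_t|$ and
\[
a_t=\sup|\tilde\lambda_t-\lambda_t|,\quad
b_t=\sup|\tilde v_t-v_t|,\quad
c_t=\sup\|\dot{\tilde\lambda}_t-\dot\lambda_t\|,\quad
d_t=\sup\|\dot{\tilde v}_t-\dot v_t\| .
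\]
As in AG, an assumption that involves such quantities presupposes that they exist and are finite. With $z_t=(Y_t-\lambda_t)/\sqrt{v_t}$, set
\begin{align*}
\epsilon_t&=(1+M_t)a_t+(1+M_t)^2b_t,\\
\rho_t&=(a_t+M_tb_t)\sup\|\dot\lambda_t\|+\epsilon_t\sup\|\dot v_t\|+(1+M_t)c_t+(1+M_t)^2d_t,\\
G_t&=z_t^4+\frac{\|\ddot\lambda_t\|^2}{v_t}+\frac{\|\dot\lambda_t\|^2}{v_t}
+\frac{\|\dot v_t\|^4}{v_t^4}+\frac{\|\ddot v_t\|^2}{v_t^2}.
\end{align*}
The assumptions are numbered as in AG.

\begin{enumerate}[label=\textbf{A\arabic*},leftmargin=3em]
\item $\{Y_t\}$ is strictly stationary and ergodic.
\item $\Theta$ is compact, $\lambda_t$ and $v_t$ are continuous in $\theta$, and $\E\sup(|\log v_t|+z_t^2)<\infty$.
\item If $\lambda_t(\psi)=\lambda_t(\psi_0)$ a.s., then $\psi=\psi_0$.
\item $v_t$ and $\tilde v_t$ are bounded below by a positive constant, uniformly in $t\ge1$ and $\gamma\in\Gamma$.
\item $\epsilon_t\to0$ a.s.
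\item $L(\psi_0,\cdot)$ has a unique maximizer $\gamma^*$ on $\Gamma$. We write $\theta_0=(\psi_0',\gamma^{*\prime})'$.
\item $\rho_t=O(t^{-\delta})$ a.s.\ for some $\delta>1/2$.
\item $\lambda_t$ and $v_t$ are twice continuously differentiable, $\E\sup G_t<\infty$ and $\E\|s_t(\theta_0)\|^2<\infty$.
\item $H=\E\,h_t(\theta_0)$ and $I=\E[s_t(\theta_0)s_t(\theta_0)']$ are positive definite.
\item $\theta_0$ is an interior point of $\Theta$.
\item $\sqrt T\,[S_T(\theta_0)-\E\,s_t(\theta_0)]$ is bounded in probability.
\end{enumerate}

Apart from A8 and A11, these are the conditions of AG in a compact form. Indeed, $(1+M_t)^2$ is within a factor of three of $1+Y_t^2+\sup\lambda_t^2$. Up to this factor, the two terms of $\epsilon_t$ are the two sequences in their A5, and the six terms obtained by expanding $\rho_t$ are the six sequences in their A7.

Our A8 follows from theirs, which lists eight moment conditions. The first, second, third, fifth and sixth correspond to the terms of $G_t$. The seventh and eighth say that $z_t^2$ and $\dot\lambda_t/\sqrt{v_t}$ have finite fourth moments at $\theta_0$. By the Cauchy--Schwarz inequality,
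\[
s_t=z_t\,\frac{\dot\lambda_t}{\sqrt{v_t}}+\frac{z_t^2-1}{2}\,\frac{\dot v_t}{v_t}
\]
is then square integrable at $\theta_0$. Their fourth condition is not needed.

Our A11 also follows from theirs, which is a central limit theorem for the score and is used by AG with limit $N(0,I)$. The centering is immaterial, since we prove $\E\,s_t(\theta_0)=0$ without A11. The next statement therefore contains Theorem~1 of AG.

\begin{theorem}\label{thm:main}
Under A1--A6, $\hat\psi\to\psi_0$ and $\hat\gamma\to\gamma^*$ almost surely. Under A1--A11,
\[
\sqrt T(\hat\psi-\psi_0)\xrightarrow{d}N(0,\Sigma_\psi),\qquad
\Sigma_\psi=H_\psi^{-1}I_\psi H_\psi^{-1},
\]
where, with $x_t=\partial\lambda_t(\psi_0)/\partial\psi$,
\[
H_\psi=\E\Big[\frac{x_tx_t'}{v_t(\gamma^*)}\Big],\qquad
I_\psi=\E\Big[\frac{\mathrm{Var}(Y_t\mid\Fb_{t-1})}{v_t^2(\gamma^*)}\,x_tx_t'\Big].
\]
The matrix $\Sigma_\psi$ is positive definite.
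\end{theorem}

The proof obtains $\hat\psi\to\psi_0$ before using A6, so it also gives Corollary~3 of AG. A limit law for $\hat\gamma$ follows once the whole score has one. The subscript $\gamma$ denotes the lower right $k\times k$ block.

\begin{corollary}\label{cor}
Assume A1--A10 and $\sqrt T S_T(\theta_0)\xrightarrow{d}N(0,\Omega)$. Then
\[
\sqrt T(\hat\gamma-\gamma^*)\xrightarrow{d}N(0,H_\gamma^{-1}\Omega_\gamma H_\gamma^{-1}).
\]
\end{corollary}

Corollary~1 of AG is the case $\Omega=I$. We leave $\Omega$ free because a misspecified variance can make the score for $\gamma$ serially correlated.

The restricted estimator requires one further condition.

\begin{enumerate}[label=\textbf{A12},leftmargin=3em]
\item $g$ is continuous and $S\gamma^*=g(\psi_0)$.
\end{enumerate}

The set $\Theta_R$ is parametrized by $\eta=(\psi',\gamma_2')'$, where $\gamma_2$ collects the coordinates of $\gamma$ that $S$ does not select. Write $\theta=\kappa(\eta)$ and $\theta_0=\kappa(\eta_0)$. AG use the same symbol for $\theta$ and $\eta$, so we allow the smoothness conditions to refer to either parameter.

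\begin{theorem}\label{thm:restr}
Under A1--A6 and A12, $\hat\theta_R\to\theta_0$ almost surely. Suppose in addition that A7--A10 hold and that $\sqrt T S_T(\theta_0)\xrightarrow{d}N(0,\Omega)$, in one of the following senses.
\begin{enumerate}[label=(\roman*)]
\item The conditions, and the matrices $H$ and $\Omega$, refer to the parameter $\eta$. In this case let $J$ be the identity matrix.
\item They refer to $\theta$, and $g$ is continuously differentiable near $\psi_0$. In this case let $J=\partial\kappa(\eta_0)/\partial\eta'$.
\end{enumerate}
Then $\sqrt T(\hat\psi_R-\psi_0)\xrightarrow{d}N(0,\Sigma_R)$, where $\Sigma_R$ is the upper left $p\times p$ block of
\[
(J'HJ)^{-1}J'\Omega J\,(J'HJ)^{-1}.
\]
If $\Omega$ is positive definite, so is $\Sigma_R$.
\end{theorem}

Taking $\Omega=I$ in (i) and multiplying out the blocks gives Theorem~2 of AG.

\section{Conclusions}\label{sec:concl}

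The limit theory of the PVQMLE depends on the Gaussian criterion only through the identities \eqref{key} and the orthogonality of the residual to the past. The identities also explain the conditions on initial values: A5 and A7 list the terms that arise when the likelihood and the score are moved from the stationary filters to the initialized ones. For inference on the mean with the unrestricted estimator, the normalized score for the pseudo-variance need only be bounded in probability.

\appendix
\section{Proofs of results}\label{app}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We use two classical limit theorems for a stationary ergodic sequence of random vectors $\xi_t$. If $\xi_t$ is integrable, then $T^{-1}\sum_{t\le T}\xi_t\to\E\,\xi_1$ a.s.\ (Birkhoff's theorem). If $\xi_t$ is a square integrable martingale difference, then $T^{-1/2}\sum_{t\le T}\xi_t\xrightarrow{d}N(0,\E\,\xi_1\xi_1')$, by \citet{bill} and the Cram\'er--Wold device. The second theorem is unnecessary when A11 is assumed in the form used by AG.

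Let $e_t=Y_t-\lambda_t(\psi_0)$. By \eqref{mean},
\begin{equation}\label{orth}
\E(e_tW)=0\quad\text{if $W$ is $\Fb_{t-1}$-measurable and $e_tW$ is integrable.}
\end{equation}
Terms written $o(\cdot)$ are almost sure.

\subsection{Proofs}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
\emph{Consistency.} Lemma~\ref{lem:init} gives $\sup|\tilde L_T-L_T|\to0$. By A2, Lemma~\ref{lem:ergodic} applies to $l_t$, so $L$ is continuous and $\sup|L_T-L|\to0$. Hence
\begin{equation}\label{argmax}
0\le\max_\Theta L-L(\hat\theta)\le2\sup|\tilde L_T-L|\to0\quad\text{a.s.},
\end{equation}
and every limit point of $\hat\theta$ maximizes $L$. Put $\Delta_t=\lambda_t(\psi)-\lambda_t(\psi_0)$. Both $e_t/\sqrt{v_t}$ and $\Delta_t/\sqrt{v_t}$ are square integrable by A2. Expanding $(e_t-\Delta_t)^2$ and using \eqref{orth},
\[
L(\psi,\gamma)=L(\psi_0,\gamma)-\tfrac12\E\big[\Delta_t^2/v_t(\gamma)\big].
\]
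By A3, every maximizer of $L$ has $\psi=\psi_0$. As $\Theta$ is compact, $\hat\psi\to\psi_0$ a.s. By A6 the only maximizer is $\theta_0$, so $\hat\theta\to\theta_0$ a.s.

\medskip
\emph{Linearization.} Substitute $q_t=z_t/\sqrt{v_t}$ and $w_t=(z_t^2-1)/(2v_t)$ in \eqref{hess}. Using $2ab\le a^2+b^2$,
\[
\|h_t\|\le\frac{2\|\dot\lambda_t\|^2}{v_t}+\Big(2z_t^2+\frac12\Big)\frac{\|\dot v_t\|^2}{v_t^2}
+|z_t|\frac{\|\ddot\lambda_t\|}{\sqrt{v_t}}+\frac{z_t^2+1}{2}\,\frac{\|\ddot v_t\|}{v_t}\le2(1+G_t).
\]
By A8 and A10, Lemma~\ref{lem:ergodic} applies to $h_t$ on a closed ball around $\theta_0$. Thus $H_T=H+o(1)$ uniformly on the shrinking segment from $\theta_0$ to $\hat\theta$. Integrating along this segment, and replacing $S_T(\hat\theta)$ by $\tilde S_T(\hat\theta)$ through Lemma~\ref{lem:init}, we get
\begin{equation}\label{lin}
\tilde S_T(\hat\theta)=S_T(\theta_0)-[H+o(1)](\hat\theta-\theta_0)+o(T^{-1/2}).
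\end{equation}
The left side vanishes for large $T$, because $\hat\theta$ is then an interior maximizer. In particular $S_T(\theta_0)\to0$, so $\E\,s_t(\theta_0)=0$ by the ergodic theorem. Now A11 says that $\sqrt TS_T(\theta_0)$ is bounded in probability. Since $H$ is invertible,
\begin{equation}\label{rep}
\sqrt T(\hat\theta-\theta_0)=H^{-1}\sqrt T\,S_T(\theta_0)+o_p(1).
\end{equation}

\medskip
\emph{The mean parameters.} Evaluate everything at $\theta_0$. As $v_t$ does not depend on $\psi$, the first $p$ rows of \eqref{hess} are
\[
\frac{x_t\dot\lambda_t'}{v_t}+\frac{e_t}{v_t}\Big(\frac{x_t\dot v_t'}{v_t}-\frac{\partial^2\lambda_t}{\partial\psi\,\partial\theta'}\Big).
\]
The sum and its first term are integrable by A8, so the second term has mean zero by \eqref{orth}. Since $\dot\lambda_t'=(x_t',0)$, the first $p$ rows of $H$ are $(H_\psi,0)$, and the symmetric matrix $H$ is block diagonal. Then \eqref{score} and \eqref{rep} give
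\[
\sqrt T(\hat\psi-\psi_0)=H_\psi^{-1}\frac1{\sqrt T}\sum_{t=1}^T\frac{e_tx_t}{v_t}+o_p(1).
\]
The summands are stationary, ergodic, square integrable martingale differences. Conditioning on $\Fb_{t-1}$ shows that their covariance matrix is $I_\psi$, so the limit is $N(0,\Sigma_\psi)$. Finally, $H_\psi$ and $I_\psi$ are principal blocks of the positive definite matrices $H$ and $I$. Hence $\Sigma_\psi$ is positive definite. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Corollary~\ref{cor}:}
Take the last $k$ coordinates of \eqref{rep}, recalling that $H$ is block diagonal. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:restr}:}
By A12, $\Theta_R$ is compact and contains $\theta_0$. So \eqref{argmax} holds for $\hat\theta_R=\kappa(\hat\eta)$, and $\hat\theta_R\to\theta_0$ a.s.

The linearization step did not use the fact that $\lambda_t$ and $v_t$ have separate parameters. In case (i) it therefore gives \eqref{rep} for $\hat\eta$.

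In case (ii), \eqref{lin} holds for $\hat\theta_R$, since its derivation used only convergence to $\theta_0$. For large $T$, the first-order condition in $\eta$ is $[J+o(1)]'\tilde S_T(\hat\theta_R)=0$. Also $\hat\theta_R-\theta_0=[J+o(1)](\hat\eta-\eta_0)$. The matrix $J$ has full column rank, because $\eta$ is a subvector of $\kappa(\eta)$, so $J'HJ$ is invertible.

In both cases, then,
\[
\sqrt T(\hat\eta-\eta_0)=(J'HJ)^{-1}J'\sqrt T\,S_T(\theta_0)+o_p(1).
\]
The first $p$ coordinates give the stated limit. The matrix $(J'HJ)^{-1}J'$ has full row rank, which proves the last claim. \hfill$\square$

\subsection{Technical lemmas}

\begin{lemma}\label{lem:init}
Under A4 and A5, $\sup|\tilde L_T-L_T|\to0$ a.s. If A7 also holds, then $\sqrt T\sup\|\tilde S_T-S_T\|\to0$ a.s.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:init}:}
Fix a sample path on which the assumptions hold. The sequences $a_t$ and $b_t$ are bounded by A5. Below, $C$ denotes constants that may depend on the path, but not on $t$ or $\theta$.

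Take $y=Y_t$ and move $(\lambda,v)$ linearly from $(\lambda_t,v_t)$ to $(\tilde\lambda_t,\tilde v_t)$ as $u$ runs over $[0,1]$. The two speeds are at most $a_t$ and $b_t$, and $v$ respects the lower bound in A4. On this segment,
\[
|q|\le C(M_t+a_t)\le C(1+M_t),\qquad |w|\le C(1+M_t)^2 .
\]
The three identities in \eqref{key} give, in turn,
\[
\Big|\frac{\dd l}{\dd u}\Big|\le C\epsilon_t,\qquad
\Big|\frac{\dd q}{\dd u}\Big|\le C[a_t+(M_t+a_t)b_t]\le C(a_t+M_tb_t),\qquad
\Big|\frac{\dd w}{\dd u}\Big|\le C\epsilon_t .
\]
The same bounds therefore hold for $|\tilde l_t-l_t|$, $|\tilde q_t-q_t|$ and $|\tilde w_t-w_t|$. By \eqref{score},
\[
\tilde s_t-s_t=(\tilde q_t-q_t)\dot\lambda_t+(\tilde w_t-w_t)\dot v_t
+\tilde q_t(\dot{\tilde\lambda}_t-\dot\lambda_t)+\tilde w_t(\dot{\tilde v}_t-\dot v_t).
\]
Each of these four terms has norm at most $C$ times the corresponding term of $\rho_t$. The claims follow because $\sum_{t\le T}\epsilon_t=o(T)$ by A5 and $\sum_{t\le T}\rho_t=o(\sqrt T)$ by A7. \hfill$\square$

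\begin{lemma}\label{lem:ergodic}
Assume A1. Let $\phi_t(\theta)=\phi(Y_t,Y_{t-1},\dots;\theta)$ be a measurable scalar or matrix function that is continuous in $\theta$ on a compact set $K$, with $\E\sup_K\|\phi_t\|<\infty$. Then $\E\,\phi_1$ is continuous on $K$, and almost surely $T^{-1}\sum_{t\le T}\phi_t\to\E\,\phi_1$ uniformly on $K$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:ergodic}:}
Let $\omega_t(r)$ be the supremum of $\|\phi_t(\theta_1)-\phi_t(\theta_2)\|$ over pairs in $K$ at distance less than $r$. By uniform continuity and dominated convergence, $\E\,\omega_1(r)\to0$ as $r\to0$. Hence $\E\,\phi_1$ is continuous. Cover $K$ by finitely many open balls of radius $r$ centered in $K$. The ergodic theorem, applied to $\phi_t$ at the centers and to $\omega_t(r)$, gives
\[
\limsup_{T\to\infty}\,\sup_K\Big\|\frac1T\sum_{t=1}^T\phi_t-\E\,\phi_1\Big\|\le2\,\E\,\omega_1(r)\quad\text{a.s.}
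\]
Let $r\to0$ along a sequence. \hfill$\square$

\end{document}
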